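# Graph Coarsening with Optimality Guarantees for Non-Linear Message-Passing

Claude

*Autonomous unpublished manuscript*

Graph coarsening replaces a large graph with a small graph of super-nodes, on which a Graph Neural Network (GNN) is cheaper to train. It is a very constrained form of compression, since each node is represented by a single super-node. Soft pooling, spectral truncation and other low-rank methods may use any linear lifting. The known message-passing guarantees for coarsening do not say what this constraint costs, and their hypotheses have been verified only for linear networks.

We determine this cost for ReLU networks, on every graph and for all node features. If any linear reduction of size $n$ has error $\epsilon$, then ordinary message-passing on some coarsened graph with $O(n)$ super-nodes has error $O(\epsilon^{2/3}\sqrt{k\log n})$, simultaneously for all depth-$k$ networks of any width with normalized weights. The same comparison holds for the excess risk after training. At fixed depth, the rate $\epsilon^{2/3}\sqrt{\log n}$ is optimal, even if polynomially many super-nodes are allowed.

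## 1 Introduction

Many graphs used in machine learning are too large to be processed directly. A common remedy is **graph coarsening** [4, 5]: nodes are grouped into super-nodes, the computation runs on the smaller graph, and the result is lifted back to the original nodes.

**Graph Neural Networks.** A message-passing network with propagation matrix $S\in\mathbb R^{N\times N}$ and node features $X$ computes
$$H^0=X,\qquad H^l=\sigma(SH^{l-1}\theta_l).\tag{1}$$
A typical $S$ is the normalized adjacency matrix [6]. Throughout this paper, $\sigma(t)=\max(t,0)$ is the ReLU.

**Graph coarsening and GNNs.** Joly and Keriven [1] asked whether training on a coarsened graph can be proved to be close to training on the original one. For a coarsening matrix $Q$, they introduced the propagation matrix $S_c^{\rm MP}=QSQ^+$ and bounded the excess risk by the Restricted Spectral Approximation (RSA) constant of $Q$. Their theorem requires $\sigma$ to preserve a space of smooth signals. They verify this only for the identity, and single out non-linear activations as a major open direction. Their theorem also takes the coarsening as given, so it does not say when a good one exists.

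Some graphs cannot be compressed at all, so a guarantee valid on every graph needs a benchmark. A natural one is the best method whose predictions are lifted from $n$ coordinates by an *arbitrary* matrix. We therefore ask: **if some reduction of size $n$ preserves GNN training, does a coarsening of comparable size preserve it too?** For linear networks the answer is no. With $d$ generic features, one linear layer is represented exactly in dimension $d$, while an accurate coarsening may need exponentially many super-nodes.

**Contribution.** We show that for ReLU networks the answer is yes, and we find the exact loss.

- Any subspace of dimension $n$ that captures the outputs of ReLU layers up to $\epsilon$ can be replaced by a coarsening with $O(n)$ super-nodes and error $O(\epsilon^{2/3}\sqrt{\log n})$ (Thm. 1).
- Training with $S_c^{\rm MP}$ on this coarsening therefore competes with **every linear reduction, on every graph** (Thm. 2). No smoothness, homophily or invariance is assumed, and the constants depend neither on $N$ nor on the widths.
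- The rate is optimal jointly in $\epsilon$ and $n$ (Thm. 3).

One coarsening serves all layers when the last layer has skip connections. Without them, we use one coarsening per layer, and we show that a common one may not exist. The proof also gives a polynomial-time algorithm that approximates the Euclidean analogue of the best RSA constant, within constant factors in error and in size (Cor. 2).

**Related Work.** The RSA is due to Loukas [4]. The closest work is [1], together with its sequels [2], which optimizes the reduction matrix for a fixed partition, and [3], which adds propagation inside super-nodes. Their guarantees are expressed through the RSA constant of a given coarsening. Regularity lemmas give worst-case sizes for non-linear networks on dense graphs [9], and [10] studies the continuity of GNNs across resolutions. To our knowledge, coarsening has not previously been compared, graph by graph, with the best linear reduction.

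Kolmogorov widths of ReLU networks have been studied for the uniform measure on a sphere or a ball [13, 14]. As in [13], we bound a width through the spectrum of the arc-cosine kernel [12], but here the point set is arbitrary. We use ridge leverage scores [15], their link with local density [16], and the ball selection of Lin and Vitter [17]. Our rounding step combines local search for facility location [18] with a matrix barrier in the spirit of [19]. Clustering in operator norm goes back to [21]. For orthonormal inputs, Sinop [22] reaches the square root of the optimal error with uniform weights and no additional clusters. Our Cor. 2 reaches a constant multiple of the optimum, with non-uniform weights and more clusters.

**Outline.** Sec. 2 defines coarsenings and the benchmark. Sec. 3 states the guarantees and Sec. 4 the lower bounds. Proofs are in App. A, and the algorithm is analyzed in App. B.

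**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The orthogonal projector on a subspace $W$ is $P_W$, and $P_W^\perp=I-P_W$. The rows of $Z$ are $z_p$. Lines always pass through the origin. The letter $C$ denotes universal constants.

## 2 Background on Graph Coarsening

**Coarsening matrix.** A coarsening with $m$ super-nodes is a matrix $Q\in\mathbb R_+^{m\times N}$ with no zero row and at most one non-zero entry per column. Its lifting matrix is $Q^+=Q^\top(QQ^\top)^{-1}$, and $\Pi=Q^+Q$ is the orthogonal projector on the span of its rows. Since $\sigma$ is positively homogeneous,
$$\sigma(Q^+Y)=Q^+\sigma(Y).\tag{2}$$
Weights need not be uniform and super-nodes need not be connected. Zero columns are allowed for convenience. Giving them a tiny weight yields a well-mapped coarsening in the sense of [1], and changes $\Pi$ arbitrarily little.

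**Networks.** We fix $S$ and $X$ with $\|S\|\le1$ and $\|X\|_F\le1$, and a depth $k\ge1$. The first $k-1$ layers follow (1). The last one has skip connections, as in jumping-knowledge networks [7]:
$$Z_\theta=\frac{[X,\ SH^0,\ \dots,\ SH^{k-1}]}{\sqrt{k+1}},\qquad \Phi_\theta(X,S)=\sigma(Z_\theta\theta_k).\tag{3}$$
The widths are arbitrary and $\|\theta_l\|\le1$ for all $l$, so that $\|\Phi_\theta\|_F\le\|Z_\theta\|_F\le1$. By homogeneity, allowing $\|\theta_l\|\le\rho$ with $\rho\geq 1$ multiplies our error bounds by $\rho^k$.

**Linear reductions.** If predictions are lifted by an $N\times n$ matrix, their columns lie in a fixed subspace $W$ of dimension at most $n$. This limits their accuracy, however they are computed.

**Definition 1 (ReLU width).** For a family $\mathcal Z$ of matrices with $N$ rows, let
$$\epsilon_W(\mathcal Z)=\sup_{Z\in\mathcal Z,\ \|\theta\|\le1}\|P_W^\perp\sigma(Z\theta)\|_F,\qquad \epsilon_n(\mathcal Z)=\min_{\dim W\le n}\epsilon_W(\mathcal Z),$$
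where $\theta$ has any number of columns. For the family of all $Z_\theta$ in (3), we simply write $\epsilon_W$ and $\epsilon_n$.

This quantity also governs training. A *task* consists of a choice of widths and a non-negative convex loss $J$ that is $1$-Lipschitz for $\|\cdot\|_F$. Its risk is $R(\theta)=J(\Phi_\theta(X,S))$, with minimizer $\theta^\star$.

A *reduced method of size $n$* first chooses a subspace $W$ of dimension at most $n$, knowing $S$, $X$ and $k$. It is then given the widths and the restriction of $J$ to matrices with columns in $W$, and returns weights $\hat\theta$ by any rule, with unlimited computation. This covers training with a linear lifting on coarsenings, on fixed soft assignments like those of [8], and on spectral truncations. Let $\mathcal E_n$ be the infimum, over these methods, of the worst excess risk $R(\hat\theta)-R(\theta^\star)$ over tasks.

**Proposition 1.** *Every method based on $W$ has worst excess risk at least $\epsilon_W/2$. Moreover, $\epsilon_n/2\le\mathcal E_n\le2\epsilon_n$.*

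**Remark 1.** The benchmark does not cover reductions built from the labels, such as graph condensation [11], or models that keep a state at every node, such as [3].

## 3 Non-linear Message-Passing on coarsened graphs

### 3.1 From linear reductions to coarsenings

We call a family $\mathcal Z$ *convex* if $\{ZZ^\top:Z\in\mathcal Z\}$ is convex. Families of hidden representations have this property, because two networks can be run side by side.

**Theorem 1.** *Let $\mathcal Z$ be a convex family with $\|Z\|_F\le1$ for all $Z\in\mathcal Z$. For every $n\ge1$, there is a coarsening with at most $Cn$ super-nodes such that*
$$\sup_{Z\in\mathcal Z}\|Z-\Pi Z\|_F\le C\,\epsilon_n(\mathcal Z)^{2/3}\sqrt{\log 2n}.$$

The proof has two steps. Both involve the cost of clustering the rows of a matrix on $m$ lines:
$$\operatorname{cost}_m(Z)=\min_{\ell_1,\dots,\ell_m}\sum_p\operatorname{dist}(z_p,\ell_1\cup\dots\cup\ell_m)^2.$$
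The first step treats a single matrix.

**Proposition 2.** *Let $\|Z\|_F\le1$, $\dim W\le n$ and $0<\epsilon\le1$. If $\mathbb E\|P_W^\perp\sigma(Zg)\|^2\le\epsilon^2$ for a standard Gaussian vector $g$, then*
$$\operatorname{cost}_{32n}(Z)\le C\epsilon^{4/3}\log2n.$$

The resulting clusters depend on $Z$, hence on weights that are unknown before training. The second step removes this dependence and loses only constant factors.

**Proposition 3.** *Let $V\in\mathbb R^{N\times n}$ satisfy $\operatorname{cost}_m(V\Omega^{1/2})\le\operatorname{tr}(\Omega)/100$ for every positive definite $\Omega$. Then Algorithm 1 (App. B) stops after at most $2N$ steps. It returns a coarsening with at most $200(m+n)$ super-nodes and $\|V-\Pi V\|\le1$.*

*Sketch of proof of Thm. 1.* The terms of degree at least $D$ in the ReLU kernel have total weight of order $D^{-3/2}$. They nearly decorrelate rows whose angle exceeds $\sqrt{\log n/D}$. A subspace with error $\epsilon$ must capture these terms up to $D\approx\epsilon^{-4/3}$. In dimension $n$, this is possible only if most rows lie in $O(n)$ balls of radius about $\epsilon^{2/3}\sqrt{\log n}$, which is Prop. 2. By the minimax theorem, one random clustering then works on average for all $Z$. Prop. 3, applied to a suitable basis of $W$, makes it deterministic. The full proof is in App. A.3. ∎

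We record two consequences. The first concerns a relaxed form of the assumption of [1] that $\sigma$ preserves a subspace $\mathcal R$.

**Corollary 1.** *Suppose that $\operatorname{dist}(\sigma(x),W)\le\epsilon\|x\|$ for all $x\in\mathcal R$, with $\dim W\le n$. Then some coarsening with at most $Cn$ super-nodes satisfies $\|x-\Pi x\|\le C\epsilon^{2/3}\sqrt{\log2n}\,\|x\|$ for all $x\in\mathcal R$.*

The second shows that such a coarsening can be computed, by taking for $V$ an orthonormal basis of $\mathcal R$.

**Corollary 2.** *Let $V$, $m$ and $\gamma>0$ be given, and suppose that some coarsening with $m$ super-nodes has $\|V-\Pi V\|\le\gamma$. Then one SVD and Algorithm 1 produce a coarsening with at most $400m$ super-nodes and $\|V-\Pi V\|\le11\gamma$.*

### 3.2 GNN training on coarsened graphs

We use the training procedure of [1]. With $X_c=QX$ and $S_c^{\rm MP}=QSQ^+$, let $\theta_c$ minimize $J(Q^+\Phi_\theta(X_c,S_c^{\rm MP}))$.

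**Theorem 2.** *For all $S$, $X$, $k$ as in Sec. 2 and every $n\geq 1$, there is a coarsening with at most $Cn$ super-nodes such that, for all widths and weights,*
$$\|\Phi_\theta(X,S)-Q^+\Phi_\theta(X_c,S_c^{\rm MP})\|_F\le C\sqrt{k\log2n}\ \epsilon_n^{2/3}.$$
*For every task, this coarsening satisfies*
$$R(\theta_c)-R(\theta^\star)\le C\sqrt{k\log2n}\ \mathcal E_n^{2/3}.$$

The proof is in App. A.4. The competing methods may run the exact network on the full graph and project only its output, whereas the coarsened network performs all its layers on $O(n)$ nodes.

**Networks without skip connections.** For the architecture (1), let $\mathcal Z_l$ be the family of all $SH^{l-1}$. Then $\epsilon_n(\mathcal Z_l)$ is the best linear error for networks of depth $l$.

**Proposition 4.** *There are coarsenings $Q_1,\dots,Q_k$, each with at most $Cn$ super-nodes, with the following property. Set $Q_0=I$, $H_c^0=X$ and $H_c^l=\sigma(Q_lSQ_{l-1}^+H_c^{l-1}\theta_l)$. For all widths and weights,*
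$$\|H^k-Q_k^+H_c^k\|_F\le C\sqrt{k\log2n}\ \max_{l\le k}\epsilon_n(\mathcal Z_l)^{2/3}.$$

The matrix $Q_1SX$ is computed once, so here too all layers run on $O(n)$ nodes.

## 4 Examples and lower bounds

The exponent $2/3$ already appears for smooth features on a very simple graph.

**Example 1 (Cycle).** Take the $N$-cycle with $N$ large, let $S$ average each node with its two neighbours, and let $k=1$. Let $X$ have rows $(\cos\phi_p,\sin\phi_p)/\sqrt N$, where $\phi_p=2\pi p/N$. The output columns are rectified sinusoids, whose $j$-th Fourier coefficient is $O(j^{-2})$. Spectral truncation thus gives $\epsilon_n=O(n^{-3/2})$. On the other hand, half of the circle is at angle at least $\pi/(4m)$ from any $m$ lines. Every coarsening with $m$ super-nodes therefore has error $\Omega(1/m)$.

The full rate is attained by many small clusters of dimension about $\log n$.

**Theorem 3.** *For every $\beta\ge1$ there are $c>0$ and $n_0$ such that the following holds whenever $n\ge n_0$ and $n^{-1/2}\le\epsilon\le(\log n)^{-3/4}$. There is a matrix $X$ with centered columns, $\|X\|_F\le1$ and $\epsilon_n(\{X\})\le\epsilon$, such that every coarsening with at most $n^\beta$ super-nodes has*
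$$\|X-\Pi X\|_F\ge c\,\epsilon^{2/3}\sqrt{\log n}.$$

This transfers to training. On the complete graph with $S=\mathbf 1\mathbf 1^\top/N$, we have $SX=0$ and $Z_\theta=[X,0,\dots,0]/\sqrt{k+1}$. Prop. 1 gives $\mathcal E_n\le2\epsilon$. By Prop. 1 and Lemma 1 below, any method based on a coarsening has worst excess risk at least $\|X-\Pi X\|_F/(4\sqrt{k+1})$. Hence Thm. 2 is optimal at each fixed depth.

Finally, Prop. 4 cannot hold with one coarsening common to all depths.

**Example 2 (Matching).** Let the nodes be the pairs $(a,b)\in\{1,\dots,n\}^2$, let $S$ exchange $a$ and $b$, and let $X$ have rows $e_a/n$. Every $H^l$ in (1) depends on $a$ alone or on $b$ alone, so one subspace of dimension $2n$ is exact at all depths. With identity weights, the $n^2$ rows of $[H^1,H^2]$ have pairwise angles of $60^\circ$ or $90^\circ$. A line is at angle less than $30^\circ$ from at most one of them. Any coarsening with at most $n^2/2$ super-nodes thus has squared error at least $1/4$ on $[H^1,H^2]$.

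## 5 Conclusion

For ReLU networks, coarsening with the propagation matrix of Joly and Keriven is accurate whenever some linear reduction of comparable size has error well below $(\log n)^{-3/4}$. The loss in passing from one to the other is exactly of order $\epsilon^{2/3}\sqrt{\log n}$ in the worst case.

Several questions remain. For deep networks, Thm. 2 is an existence result, because its minimax step optimizes over all weights. Our constants are large, and we do not know whether the factor $\sqrt k$ is needed. It would also be useful to obtain connected super-nodes or uniform weights.

## A Proofs

A *signed coarsening* is an orthonormal family $u_1,\dots,u_m\in\mathbb R^N$ with disjoint supports, and its projector is $\Pi=\sum_iu_iu_i^\top$. Splitting each $u_i$ into its positive and negative parts gives a coarsening with at most $2m$ super-nodes, whose range contains that of $\Pi$. The projectors of coarsenings of size at most $m$, signed or not, form a compact set.

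With the minimum taken over signed coarsenings of size at most $m$, we have
$$\operatorname{cost}_m(Z)=\min_\Pi\|Z-\Pi Z\|_F^2.\tag{4}$$
Indeed, the rows of $\Pi Z$ lie on $m$ lines. Conversely, projecting each row of $Z$ on the nearest of $m$ lines gives a matrix whose columns lie in the range of a signed coarsening.

**Lemma 1.** *For all $Z\in\mathcal Z$, we have $\|P_W^\perp Z\|_F\le2\epsilon_W(\mathcal Z)$ and $\mathbb E\|P_W^\perp\sigma(Zg)\|^2\le\epsilon_W(\mathcal Z)^2$.*

*Proof.* The first claim follows from $Z=\sigma(Z)-\sigma(-Z)$. For the second, let $G$ have $M$ independent standard Gaussian columns $g_i$, and take $\theta=G/\|G\|$. This gives
$$\frac1M\sum_{i\le M}\|P_W^\perp\sigma(Zg_i)\|^2\le\epsilon_W(\mathcal Z)^2\,\|GG^\top/M\|.$$
Let $M\to\infty$ and apply the law of large numbers to both sides. ∎

### A.1 Proof of Proposition 1

Fix a method with subspace $W$, and weights $\theta_0$ with $a=\|P_W^\perp\Phi_{\theta_0}\|_F>0$. Let $\Xi=P_W^\perp\Phi_{\theta_0}/a$. Consider the widths of $\theta_0$ and the two losses $J_\pm(Y)=|1\pm\langle\Xi,Y\rangle|$.

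Both losses equal $1$ on matrices with columns in $W$, so the method returns the same $\hat\theta$ for both. The risks are $1\pm f(\theta)$, where $f(\theta)=\langle\Xi,\Phi_\theta\rangle\in[-1,1]$. The two excess risks therefore sum to $\max f-\min f\ge f(\theta_0)-f(0)=a$. Taking the supremum over $\theta_0$ proves the lower bounds.

For the upper bound, take the optimal $W$ and minimize $J(P_W\Phi_\theta)$. This function is uniformly within $\epsilon_n$ of $R$. ∎

### A.2 Proof of Proposition 2

Zero rows contribute to none of the quantities below, so $p$ and $q$ range over the non-zero rows. Let $\mu_p=\|z_p\|^2$, so that $\sum_p\mu_p\le1$. Let $\hat z_p=z_p/\|z_p\|$, $t_{pq}=\langle\hat z_p,\hat z_q\rangle$ and
$$\delta(p,q)=\sqrt{1-t_{pq}^2}=\|\hat z_p\hat z_p^\top-\hat z_q\hat z_q^\top\|_F/\sqrt2.$$
This is a pseudo-metric, and $\operatorname{dist}(z_p,\mathbb Rz_q)^2=\mu_p\,\delta(p,q)^2$. We write $B(p,r)$ for its closed balls.

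**The ReLU kernel.** Let $\Gamma=\mathbb E\,\sigma(Zg)\sigma(Zg)^\top$. By [12], $\Gamma_{pq}=\sqrt{\mu_p\mu_q}\,\kappa(t_{pq})$, where
$$\kappa(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{2\pi}=\sum_{i\ge0}a_it^i.$$
We have $a_0=1/(2\pi)$, $a_1=1/4$ and $\kappa''(t)=(2\pi\sqrt{1-t^2})^{-1}$. Hence all $a_i$ are non-negative, and for $j\ge1$,
$$a_{2j}=\frac1{2\pi}\,\frac{\binom{2j-2}{j-1}4^{1-j}}{2j(2j-1)}\ge\frac{j^{-5/2}}{16\pi}.$$
For real $D\ge1$, let $\kappa_D(t)=\sum_{i\ge D}a_it^i$. Summing over $j\ge\lceil D/2\rceil$ and using $\lceil D/2\rceil\le D$, we get $\kappa_D(1)\ge D^{-3/2}/76$. Also,
$$\kappa_D(t_{pq})^2\le\kappa_D(1)^2|t_{pq}|^{2D}\le\kappa_D(1)^2e^{-D\delta(p,q)^2}.$$
Define $\Gamma_D$ like $\Gamma$, with $\kappa_D$ in place of $\kappa$. The Schur product theorem gives $0\preceq\Gamma_D\preceq\Gamma$.

**Leverage scores.** Let $\lambda=\epsilon^2/n$, $T=\Gamma(\Gamma+\lambda I)^{-1}$ and $\tau_p=T_{pp}$. Since $T\preceq I$ and $T\preceq\Gamma/\lambda$,
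$$\sum_p\tau_p=\operatorname{tr}(P_WT)+\operatorname{tr}(P_W^\perp T)\le n+\epsilon^2/\lambda=2n.\tag{5}$$
The map $\Gamma\mapsto I-\lambda(\Gamma+\lambda I)^{-1}$ is monotone, so $T\succeq\Gamma_D(\Gamma_D+\lambda I)^{-1}$. The Cauchy–Schwarz inequality in an eigenbasis of $\Gamma_D$ then gives
$$\big((\Gamma_D)_{pp}\big)^2\le\tau_p\,(\Gamma_D^2+\lambda\Gamma_D)_{pp}.$$
Dividing by $\mu_p\kappa_D(1)^2$, we obtain
$$\mu_p\le\tau_p\Big(\sum_q\mu_qe^{-D\delta(p,q)^2}+76\lambda D^{3/2}\Big).\tag{6}$$

**Balls with little leverage carry little mass.** For $j\ge0$, set
$$D_j=4^{-j}\epsilon^{-4/3},\qquad r_j^2=\frac{\log(2n8^j)}{D_j}.$$
Note that $r_j\ge2r_{j-1}$. Let $j^*\ge1$ be the first index with $D_{j^*}<1$, so that $r_{j^*}\ge1$. View $\mu$ and $\tau$ as measures. For $j<j^*$, (6) gives
$$\mu_p\le\tau_p\Big(\mu(B(p,r_j))+\frac{77\cdot8^{-j}}n\Big).$$
Let $E_j=\{p:\tau(B(p,2r_j))<1/16\}$. Summing over $p\in E_j$ and using (5),
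$$\mu(E_j)\le\sum_q\mu_q\,\tau(E_j\cap B(q,r_j))+154\cdot8^{-j}.$$
Let $1\le j<j^*$, and suppose that $B(q,r_j)$ contains some $p\in E_j$. Then
$$B(q,2r_{j-1})\subset B(q,r_j)\subset B(p,2r_j).$$
Hence $\tau(B(q,r_j))<1/16$ and $q\in E_{j-1}$. It follows that $\mu(E_j)\le\mu(E_{j-1})/16+154\cdot8^{-j}$. Since $\mu(E_0)\le1$, induction gives
$$\mu(E_j)\le308\cdot8^{-j}\qquad(0\le j<j^*).\tag{7}$$

**Choice of the lines.** Let $\rho_p\in[0,\infty]$ be the least radius with $\tau(B(p,\rho_p))\ge1/16$. Scan the nodes with finite $\rho_p$ by increasing $\rho_p$, and keep $p$ if $B(p,\rho_p)$ is disjoint from the balls already kept. By (5), at most $32n$ nodes are kept. We take the lines spanned by their rows.

Every node with finite $\rho_p$ is within $2\rho_p$ of a kept node. In particular, if $p\notin E_j$, then $p$ contributes at most $16r_j^2\mu_p$ to the cost. In all cases it contributes at most $\mu_p\le16r_{j^*}^2\mu_p$. By (7),
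$$\operatorname{cost}_{32n}(Z)\le16r_0^2+16\sum_{j=1}^{j^*}\mu(E_{j-1})r_j^2\le C\epsilon^{4/3}\sum_{j\ge0}2^{-j}\log(2n8^j).$$
The last sum is $O(\log2n)$. ∎

### A.3 Proofs of Theorem 1 and its corollaries

We may assume $n\le N$. Take $W$ of dimension $n$ and $0<\epsilon\le1$ with $\epsilon_W(\mathcal Z)\le\epsilon$. It suffices to prove the bound with this $\epsilon$, since the case $\epsilon_n(\mathcal Z)=0$ then follows by compactness.

Let $m=32n$ and $\gamma=C_0\epsilon^{2/3}\sqrt{\log2n}$. By Lemma 1 and Prop. 2, we can choose a universal $C_0$ such that $\gamma\ge\epsilon$ and $\operatorname{cost}_m(Z)\le\gamma^2$ for all $Z\in\mathcal Z$.

Let $\mathcal K$ be the closure of $\{ZZ^\top:Z\in\mathcal Z\}$. Let $\mathcal L$ be the convex hull of the matrices $I-\Pi$, over signed coarsenings of size at most $m$. Both sets are convex and compact. By (4),
$$\max_{K\in\mathcal K}\ \min_{\Lambda\in\mathcal L}\operatorname{tr}(\Lambda K)\le\gamma^2.$$
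The minimax theorem provides one $\Lambda\in\mathcal L$ with $\|\Lambda^{1/2}Z\|_F\le\gamma$ for all $Z\in\mathcal Z$. Note that $0\preceq\Lambda\preceq I$.

Let the columns of $V$ form a basis of $W$ with $100\,V^\top(\Lambda+\gamma^2I)V=I$. Since $\Lambda$ is an average of matrices $I-\Pi$, (4) gives, for every positive definite $\Omega$,
$$\operatorname{cost}_m(V\Omega^{1/2})\le\operatorname{tr}(\Omega V^\top\Lambda V)\le\operatorname{tr}(\Omega)/100.$$
Prop. 3 yields a coarsening with at most $6600n$ super-nodes and $\|V-\Pi V\|\le1$. Equivalently,
$$\|x-\Pi x\|^2\le100\,(x^\top\Lambda x+\gamma^2\|x\|^2)\qquad\text{for all }x\in W.$$
We apply this to the columns of $P_WZ$ and use $\|P_W^\perp Z\|_F\le2\epsilon$:
$$\|Z-\Pi Z\|_F\le2\epsilon+10\big(\|\Lambda^{1/2}P_WZ\|_F+\gamma\big)\le2\epsilon+10(2\gamma+2\epsilon)\le42\gamma.\qquad∎$$

*Proof of Corollary 1.* Let $\mathcal Z$ consist of the matrices with columns in $\mathcal R$ and $\|Z\|_F\le1$. This family is convex. If $\|\theta\|\le1$, then $Z\theta\in\mathcal Z$, so $\epsilon_W(\mathcal Z)\le\epsilon$. Apply Thm. 1. ∎

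*Proof of Corollary 2.* Let $U$ contain the $m$ leading right singular vectors of $V$, or all of them if there are fewer. Since $V$ is within $\gamma$ of a matrix of rank at most $m$, we have $\|V-VUU^\top\|\le\gamma$. By (4), $\operatorname{cost}_m(VU\Omega^{1/2})\le\gamma^2\operatorname{tr}\Omega$. Apply Prop. 3 to $VU/(10\gamma)$ and use the triangle inequality. ∎

### A.4 Proofs of Theorem 2 and Proposition 4

**Convexity.** Given two networks $\theta,\theta'$ and $\alpha\in[0,1]$, consider the network with hidden weights
$$[\sqrt\alpha\,\theta_1,\ \sqrt{1-\alpha}\,\theta_1']\quad\text{at layer }1,\qquad\operatorname{diag}(\theta_l,\theta_l')\quad\text{at layers }2\le l<k.$$
These weights have norm at most $1$. By homogeneity, the hidden layers are $[\sqrt\alpha H^l,\sqrt{1-\alpha}H'^l]$. The blocks $X$ and $SX$ in (3) do not depend on the weights. The resulting matrix $Z$ thus satisfies
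$$ZZ^\top=\alpha Z_\theta Z_\theta^\top+(1-\alpha)Z_{\theta'}Z_{\theta'}^\top.$$
Hence $\{Z_\theta\}$ is convex, and so is each $\mathcal Z_l$. Let $Q$ be the coarsening given by Thm. 1 for $\{Z_\theta\}$, and let $\eta=\sup_\theta\|Z_\theta-\Pi Z_\theta\|_F$.

**Propagation of the error.** Let $H_c^l$ be the hidden layers of the coarsened network, and let $\tilde H^l=Q^+H_c^l$. By (2), $\tilde H^0=\Pi X$ and $\tilde H^l=\sigma(\Pi S\tilde H^{l-1}\theta_l)$. Set
$$e_0=\|X-\Pi X\|_F,\qquad e_l=\|SH^{l-1}-\Pi S\tilde H^{l-1}\|_F\quad(1\le l\le k).$$
Then $\|H^l-\tilde H^l\|_F\le e_l$ for $l<k$. Since $\Pi$ is an orthogonal projector,
$$e_l^2=\|(I-\Pi)SH^{l-1}\|_F^2+\|\Pi S(H^{l-1}-\tilde H^{l-1})\|_F^2\le\|(I-\Pi)SH^{l-1}\|_F^2+e_{l-1}^2.\tag{8}$$
Summing gives $e_l^2\le(k+1)\eta^2$ for all $l$. Using (2) in the last layer,
$$\|\Phi_\theta(X,S)-Q^+\Phi_\theta(X_c,S_c^{\rm MP})\|_F^2\le\frac1{k+1}\sum_{l=0}^ke_l^2\le(k+1)\eta^2.$$
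This is the first claim of Thm. 2. The coarsened risk is then uniformly within $\sqrt{k+1}\,\eta$ of $R$, so $R(\theta_c)-R(\theta^\star)\le2\sqrt{k+1}\,\eta$. We conclude with $\epsilon_n\le2\mathcal E_n$.

For Prop. 4, apply Thm. 1 to each $\mathcal Z_l$ to obtain $Q_l$. Then use (8) with $\Pi_l=Q_l^+Q_l$ in place of $\Pi$, starting from $e_0=0$. ∎

### A.5 Proof of Theorem 3

**Lemma 2.** *Let $g\sim\mathcal N(0,1)$, $b\in\mathbb R$, and let $D\ge1$ be an integer. The Hermite truncation of $\sigma(b+g)$ at degree $D$ has mean squared error at most $D^{-3/2}e^{-b^2/2}$.*

*Proof.* Let $h_j$ be the orthonormal Hermite coefficients of $\mathbf 1\{g>-b\}$. By Gaussian integration by parts, the coefficient of degree $j+1$ of $\sigma(b+g)$ is $h_j/\sqrt{j+1}$. The error is therefore at most $D^{-1}\sum_{j\ge D}h_j^2$.

For standard Gaussians $g,g'$ with correlation $s\in[0,1]$, we have $\sum_jh_j^2s^j=\mathbb P(g>-b,\ g'>-b)$. The derivative of this probability in $s$ is the joint density at $(-b,-b)$. With $\rho=1-1/D$, we have $\rho^j\le1/2$ for $j\ge D$, so
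$$\frac12\sum_{j\ge D}h_j^2\le\sum_jh_j^2(1-\rho^j)=\int_\rho^1\frac{e^{-b^2/(1+s)}}{2\pi\sqrt{1-s^2}}\,ds\le\frac{e^{-b^2/2}}{\pi\sqrt D}.\qquad∎$$

**Parameters.** Let $d=\lceil\beta\log n\rceil$ and $D=\lfloor\alpha\log n\rfloor$. We choose $\alpha\in(0,1]$, depending only on $\beta$, such that for large $n$,
$$\binom{d+D}D\le\Big(\frac{e(d+D)}D\Big)^D\le n^{1/4}.$$
Let $\gamma=\epsilon^{2/3}\sqrt D$. The upper bound on $\epsilon$ gives $\gamma\le1$.

**Cluster centers.** We use the Vapnik–Chervonenkis inequality [23, Sec. 8.3]: for $M$ independent samples in $\mathbb R^d$, the expected maximal difference between the empirical and true measures of a half-space is at most $C\sqrt{d/M}$.

Draw $M=\lceil C'd/\gamma^2\rceil$ standard Gaussian points $x_i$, with $C'$ a large constant. By Markov's inequality, we can fix an outcome in which $\frac1M\sum_i\|x_i\|^2\le3d$ and every slab has empirical measure within $\gamma$ of its Gaussian measure. The function $t\mapsto e^{-t^2/(2\gamma^2)}$ is an average of indicators of intervals, and its Gaussian mean is at most $\gamma$. Hence
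$$\frac1M\sum_ie^{-\langle a,x_i\rangle^2/(2\gamma^2)}\le2\gamma\qquad\text{for all unit vectors }a.\tag{9}$$
Let $z=x_I+\gamma\xi$, where $I$ is uniform and $\xi\sim\mathcal N(0,I_d)$ is independent of $I$. Then $\mathbb E\|z\|^2\le4d$.

**A good linear space.** Let $\mathcal W$ be the space of functions of $(I,\xi)$ that are polynomials of degree at most $D$ in $\xi$ for each value of $I$. Since $\epsilon\ge n^{-1/2}$, we have $M=O_\beta(n^{2/3})$. Thus $\dim\mathcal W\le Mn^{1/4}\le n/2$ for large $n$.

For a unit vector $a$, apply Lemma 2 with $b=\langle a,x_I\rangle/\gamma$ and $g=\langle a,\xi\rangle$. Together with (9), this gives $f_a\in\mathcal W$, continuous in $a$, with
$$\mathbb E\big(\sigma(\langle a,z\rangle)-f_a\big)^2\le2\gamma^3D^{-3/2}=2\epsilon^2.\tag{10}$$

**No good set of lines.** Fix a line $\ell$. Given $I$, the variable $\zeta=\operatorname{dist}(z,\ell)^2/\gamma^2$ is a sum of $d-1$ squares of independent Gaussians of unit variance. Whatever their means, $\mathbb Ee^{-s\zeta}\le(1+2s)^{-(d-1)/2}$ for $s>0$. Taking $s=e^{10}/2$, we get for $d\ge2$
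$$\mathbb P(\zeta\le e^{-10}d)\le e^{d/2-5(d-1)}\le e^{-2d}.$$
Since $n^\beta\le e^d$, a union bound shows that every union $\mathcal U$ of $\lfloor n^\beta\rfloor$ lines satisfies
$$\mathbb E\operatorname{dist}(z,\mathcal U)^2\ge e^{-10}\gamma^2d/2.\tag{11}$$

**A finite matrix.** Draw $N_0$ independent copies of $(I,\xi)$, with corresponding points $z_p$. The integrands in (10) and (11) depend continuously on parameters in compact sets, and have integrable envelopes. The uniform law of large numbers therefore applies. For large $N_0$, we can fix an outcome in which:

- the empirical mean of $\|z\|^2$ is at most $5d$;
- the empirical version of (10) is at most $5\epsilon^2$, for all $a$;
- the empirical version of (11) is at least $e^{-10}\gamma^2d/4$, for all $\mathcal U$.

Let $X$ have the $2N_0$ rows $\pm z_p/\sqrt{10dN_0}$. Its columns are centered and $\|X\|_F\le1$. Let $W$ be the direct sum of two copies of the sampled space $\mathcal W$, one for each sign, so that $\dim W\le n$. If $\|\theta\|\le1$, then $\|\theta\|_F^2\le d$. Summing over the columns of $\theta$,
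$$\|P_W^\perp\sigma(X\theta)\|_F^2\le\|\theta\|_F^2\,\epsilon^2/d\le\epsilon^2.$$
Finally, by (4), every coarsening with at most $n^\beta$ super-nodes has
$$\|X-\Pi X\|_F^2\ge e^{-10}\gamma^2/20=e^{-10}\epsilon^{4/3}D/20.\qquad∎$$

## B Coarsening algorithm

### B.1 Description

The algorithm maintains a signed coarsening $u_1,\dots,u_M$ such that $\Sigma=V^\top(I-\Pi)V\prec I$. At each step it computes
$$\Omega=(I-\Sigma)^{-1},\qquad Y=V\Omega^{1/2},\qquad c_i=Y^\top u_i.$$
This rescaling stretches the directions in which the error is close to its limit. Row $p$ of $\Pi Y$ equals $u_i(p)c_i$ if $p$ is in the support of $u_i$, and is zero if $p$ is in no support. Let $b_p$ be row $p$ of $Y-\Pi Y$, and set
$$s_p=\|b_p\|^2,\qquad s(T)=\sum_{p\in T}s_p,\qquad T_q=\{p:\operatorname{dist}(y_p,\mathbb Ry_q)^2\le s_p/24\}.$$

**Algorithm 1.** Start with the $N$ singletons. Apply the following moves as long as one of them is possible.

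1. **Merge.** If $\|\alpha c_i+\beta c_j\|^2\le1/4$ for some $i\ne j$ and $\alpha^2+\beta^2=1$, replace $u_i$ and $u_j$ by $\beta u_i-\alpha u_j$.
2. **Open.** If some node has $s_q\ge3$, take $T=\{q\}$. Otherwise, if $s(T_q)\ge3$ for some $q$, greedily choose $T\subset T_q$ with $3\le s(T)\le6$. In both cases, set all $u_i$ to zero on $T$, and add the vector with entries $\langle y_p,y_q\rangle$ on $T$ and zero elsewhere. Discard zero vectors and normalize the others.

At the end, split each $u_i$ into its positive and negative parts. Each step has polynomial cost, since the merge test is a $2\times2$ eigenvalue problem for each pair.

### B.2 Proof of Proposition 3

**Termination.** Consider the potential $\Psi=2^{-M}\det(I-\Sigma)$. It starts at $2^{-N}$ and never exceeds $1$. Let $\Sigma'$ be the value of $\Sigma$ after a move, and let $\Delta=\Omega^{1/2}(I-\Sigma')\Omega^{1/2}$. The move multiplies $\det(I-\Sigma)$ by $\det\Delta$.

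A merge removes the unit vector $\alpha u_i+\beta u_j$ from the range of $\Pi$. Thus $\Delta=I-vv^\top$ with $v=\alpha c_i+\beta c_j$. This matrix is positive definite, $\det\Delta\ge3/4$, and $M$ decreases by one.

For an open move, let $Y'$ agree with $\Pi Y$ outside $T$. For $p\in T$, let its row $y_p'$ be the projection of $y_p$ on $\mathbb Ry_q$. The columns of $Y'$ lie in the range of the new projector $\Pi'$, so
$$Y^\top(I-\Pi')Y\preceq(Y-Y')^\top(Y-Y').$$
Hence $\Delta\succeq I+F-F'$, where
$$F=\sum_{p\in T}b_pb_p^\top,\qquad F'=\sum_{p\in T}(y_p-y_p')(y_p-y_p')^\top.$$
By construction, $\operatorname{tr}F\ge3$ and $\operatorname{tr}F'\le1/4$. So $\Delta$ is positive definite, and
$$\det\Delta\ge\det(I+F)\,\Big(1-\operatorname{tr}\big((I+F)^{-1}F'\big)\Big)\ge(1+\operatorname{tr}F)(1-\operatorname{tr}F')\ge3.$$
Here $M$ increases by at most one.

Both moves thus preserve $\Sigma\prec I$ and multiply $\Psi$ by at least $3/2$. The algorithm stops after at most $2N$ steps, with $\|V-\Pi V\|\le1$.

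**Number of super-nodes.** Consider the final state. By hypothesis, the rows of $Y$ can be clustered on $m$ lines with cost at most $\operatorname{tr}(\Omega)/100$.

At the price of a factor $2$, each line can be spanned by a row [20]. Indeed, for a cluster $A$, let $K=\sum_{p\in A}y_py_p^\top$. The best line for $A$ has cost $\operatorname{tr}K-\|K\|$, and
$$\sum_{q\in A}\|y_q\|^2\sum_{p\in A}\operatorname{dist}(y_p,\mathbb Ry_q)^2=(\operatorname{tr}K)^2-\operatorname{tr}(K^2)\le2\operatorname{tr}K\,(\operatorname{tr}K-\|K\|).$$
Since $\sum_{q\in A}\|y_q\|^2=\operatorname{tr}K$, some $q\in A$ achieves at most twice the best cost.

We thus obtain nodes $q_1,\dots,q_m$ such that, with $\mathcal U=\bigcup_j\mathbb Ry_{q_j}$ and $t_p=\operatorname{dist}(y_p,\mathcal U)^2$,
$$t:=\sum_pt_p\le\operatorname{tr}(\Omega)/50.$$
Let $s=\sum_ps_p$. Since $\Omega(I-\Sigma)=I$, we have $s=\operatorname{tr}(\Omega\Sigma)=\operatorname{tr}\Omega-n$.

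No open move is possible, so $s(T_{q_j})<3$ for all $j$. Every node outside these $m$ sets has $s_p\le24t_p$. Therefore
$$\operatorname{tr}\Omega-n=s\le3m+24t\le3m+\tfrac12\operatorname{tr}\Omega.$$
This gives $\operatorname{tr}\Omega\le6m+2n$, hence $s\le6m+n$ and $16t\le2m+n$.

No merge is possible, so each line of $\mathcal U$ is within squared distance $1/8$ of at most one center $c_i$. Indeed, given two such centers, we could choose a unit vector $(\alpha,\beta)$ that cancels their projections on the line. The Cauchy–Schwarz inequality would then give $\|\alpha c_i+\beta c_j\|^2\le1/4$.

At least $M-m$ centers thus have $\operatorname{dist}(c_i,\mathcal U)^2>1/8$. The function $\operatorname{dist}(\cdot,\mathcal U)$ is absolutely homogeneous and $1$-Lipschitz, and each $u_i$ has unit norm. Therefore
$$\frac{M-m}8\le\sum_i\operatorname{dist}(c_i,\mathcal U)^2=\sum_i\sum_{p\in\operatorname{supp}u_i}\operatorname{dist}(u_i(p)c_i,\mathcal U)^2\le2(s+t).$$
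It follows that $M\le m+16(s+t)\le99m+17n$. Splitting by sign at most doubles this number and does not increase the error. ∎
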